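# The bias of minibatch optimal transport; exact order for log-concave measures and bounds for arbitrary targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch optimal transport replaces a Wasserstein distance by its average over batches of size $m$, which introduces a bias. We estimate this bias for the quadratic cost, with constants independent of the dimension and of $m$. For a log-concave source and an arbitrary target, the minibatch loss lies between the cost of transport with capacity $m$ and the average of that cost over capacities up to $(m+1)/12$, with no remainder term. Between a log-concave measure and itself, the bias is comparable to the average of the first $m$ expected squared nearest-neighbour distances. This determines the order of the quadratic random matching cost of every log-concave measure in every dimension. We also obtain the Ajtai–Komlós–Tusnády rates without any regularity of the target, and the order of the variance lost by a model trained with the minibatch loss.

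## 1 Introduction

Optimal transport (OT) is too expensive to solve on a large dataset, so it is commonly solved on small random batches and averaged. This is done to train generative models (Fatras et al., 2020, 2021) and to couple Gaussian noise with data in flow matching (Pooladian et al., 2023; Tong et al., 2024).

Fatras et al. (2021) proved that the minibatch estimator concentrates around its expectation at a rate independent of the dimension. That expectation is not the Wasserstein distance. They observed that the loss of a measure against itself is positive, that the averaged plan looks regularized, and that a trained model is a shrunken copy of the data. The size of these effects was not determined. Boïté et al. (2026) also leave the nature of the regularization open.

This paper quantifies the three effects when the source is log-concave, which includes Gaussian and uniform noise. Theorem 1 compares minibatch OT, for an arbitrary target, with a deterministic regularized problem. Theorem 2 shows that for every log-concave $\alpha$, in every dimension and for every $m$,

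$$
\mathbb E\,W_2^2(\alpha_m,\alpha_m')\ \asymp\ \frac1m\sum_{k=1}^m\mathbb E\min_{1\le i\le k}|X_0-X_i|^2 .
$$

Here the $X_i$ are independent with law $\alpha$, the measures $\alpha_m,\alpha_m'$ are independent empirical measures, and the constants are universal.

Section 2 reviews the transport problems involved and earlier work. Section 3 defines the bias and gives basic properties and examples. Section 4 states the main results and their consequences. Proofs are in the appendix.

## 2 Wasserstein distance and variants

**Wasserstein distance.** All measures are probability measures on $\mathbb R^d$ with finite second moment, and $\mathbf U(\alpha,\beta)$ is the set of couplings. Put

$$
\mathcal T(\alpha,\beta)=\max_{\pi\in\mathbf U(\alpha,\beta)}\int\langle x,y\rangle\,d\pi,
\qquad
W_2^2(\alpha,\beta)=\int|x|^2d\alpha+\int|y|^2d\beta-2\mathcal T(\alpha,\beta).
$$

For positive weights $a_j$, Kantorovich duality reads

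$$
\mathcal T\Big(\alpha,\sum_ja_j\delta_{y_j}\Big)=\min_u\Big\{\int\psi_u\,d\alpha+\sum_ja_ju_j\Big\},
\qquad \psi_u(x)=\max_j\big(\langle x,y_j\rangle-u_j\big). \tag{1}
$$

**Capacity constraints.** Korman and McCann (2015) studied transport under an upper bound on the density of the plan. We use the bound $\pi\le k\,\alpha\otimes\beta$. It implies that the mutual information of $\pi$ is at most $\log k$, so it is a hard version of entropic regularization. Liu (2026) gives two-sided estimates for the information-constrained problem with a Gaussian marginal.

**Random matching.** For the uniform measure on a cube, $\mathbb EW_2^2(\alpha_m,\alpha'_m)$ has order $1/m$ if $d=1$, $(\log m)/m$ if $d=2$, and $m^{-2/d}$ if $d\ge3$. The planar case is due to Ajtai, Komlós and Tusnády (1984). Bobkov and Ledoux (2019) obtained two-sided estimates for all log-concave measures on the line. In higher dimension, sharp rates are known for particular families, such as Gaussian and radial densities, in fixed dimension (Talagrand, 2018; Ledoux and Zhu, 2021; Caglioti et al., 2024). General bounds by moments or covering numbers (Fournier and Guillin, 2015; Weed and Bach, 2019) miss these rates in low dimension.

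**Minibatch Wasserstein loss.** For general compactly supported measures, the bias is $O(m^{-1/2})$ if $d\le3$, $O(m^{-1/2}\log m)$ if $d=4$, and $O(m^{-2/d})$ if $d\ge5$ (Chizat et al., 2020; Manole and Niles-Weed, 2024). The faster matching rates are available when the densities and the optimal map are regular (Manole et al., 2024).

Boïté et al. (2026) prove a bias $O(1/m)$ from a Gaussian to a fixed finitely supported target, and Jeon (2026) gives sharp semidiscrete asymptotics. In a study of planar matching between distinct laws, Xu (2026) proves an exact reduction to semidiscrete transport, which we use below.

## 3 Minibatch Wasserstein bias

### 3.1 Notations and definitions

We call $\alpha$ *log-concave* if it has a log-concave density. We only need the following consequence (Prékopa, 1971): for convex sets $A,A'$ and $t\in(0,1)$,

$$
\alpha\big((1-t)A+tA'\big)\ge\alpha(A)^{1-t}\alpha(A')^t. \tag{2}
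$$

**Definition 1 (Loss, plan and bias).** Let $\alpha_m,\beta_m$ be the empirical measures of independent i.i.d. samples of size $m$ from $\alpha$ and $\beta$. Set

$$
U_m(\alpha,\beta)=\mathbb E\,W_2^2(\alpha_m,\beta_m),\qquad b_m(\alpha,\beta)=U_m(\alpha,\beta)-W_2^2(\alpha,\beta).
$$

The averaged plan $\overline\Pi_m$ is the law of a uniformly chosen pair of an optimal matching between the two samples.

Thus $U_m$ is the expectation of the estimator of Fatras et al. (2021) with kernel $W_2^2$, uniform weights and sampling without replacement.

**Definition 2 (Capacity gap).** For real $k\ge1$, set

$$
\Gamma(k)=\inf\Big\{\int|x-y|^2d\pi:\ \pi\in\mathbf U(\alpha,\beta),\ \pi\le k\,\alpha\otimes\beta\Big\}-W_2^2(\alpha,\beta).
$$

Put $\Gamma(k)=\Gamma(1)$ for $0<k<1$. The running mean of this nonincreasing function is $\overline\Gamma(L)=\frac1L\int_0^L\Gamma(k)\,dk$.

**Definition 3 (Nearest-neighbour mean).** For independent $Z_0,Z_1,\dots$ with law $\mu$, set

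$$
D_k(\mu)=\mathbb E\min_{1\le i\le k}|Z_0-Z_i|^2,\qquad N_m(\mu)=\frac1m\sum_{k=1}^mD_k(\mu).
$$

### 3.2 Loss properties

**Proposition 1 (Capacity of the plan).** For all $\alpha,\beta$, we have $\overline\Pi_m\le m\,\alpha\otimes\beta$. Hence $b_m(\alpha,\beta)\ge\Gamma(m)$.

*Proof.* Each matched pair is one of the $m^2$ pairs $(X_i,Y_j)$, so $\overline\Pi_m(A)\le\frac1m\sum_{i,j}\mathbb P((X_i,Y_j)\in A)$. Moreover $\overline\Pi_m$ is a coupling of $\alpha$ and $\beta$ with cost $U_m$. ∎

**Proposition 2 (Xu, 2026, Theorem 2).** Let $\alpha$ have a density, fix $y_1,\dots,y_m$, and let $w$ be uniformly distributed on the probability simplex. Then

$$
\mathbb E\,\mathcal T\Big(\alpha_m,\frac1m\sum_j\delta_{y_j}\Big)=\mathbb E\,\mathcal T\Big(\alpha,\sum_jw_j\delta_{y_j}\Big).
$$

Appendix A contains a proof for completeness.

### 3.3 Illustration on simple examples

**The cube.** If $\alpha=\beta$ is uniform on a cube, both $\Gamma(k)$ and $D_k$ have order $k^{-2/d}$. Proposition 1 is therefore not sharp for $d\le2$. The running mean of $k^{-2/d}$, however, gives the correct rate in every dimension.

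**Two points.** If $\alpha=\beta$ is uniform on $\{0,1\}$, then $\Gamma(k)=0$ for $k\ge2$ and $D_k=2^{-k}$. Both running means have order $1/m$, while $b_m$ has order $m^{-1/2}$. An upper bound by running means thus needs a geometric assumption on one of the measures.

## 4 Learning with minibatch OT: the size of the bias

### 4.1 Arbitrary targets

**Theorem 1 (Comparison with constrained transport).** Let $\alpha$ be log-concave and $\beta$ arbitrary. For every $m\ge1$,

$$
\Gamma(m)\ \le\ b_m(\alpha,\beta)\ \le\ \frac{12}{m+1}\int_0^{(m+1)/12}\Gamma(k)\,dk .
$$

The proof is in Appendix B. Its main step bounds the dual potential at a newly added target point in terms of the potential computed without that point. The bound is an average of capacity-constrained dual values with total weight exactly one, so the unknown potential cancels in expectation.

The use of (2) and its functional forms to obtain convexity of the Kantorovich functional follows Delalande and Mérigot (2023). The leave-one-out principle is that of Bousquet and Elisseeff (2002).

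For every target, Theorem 1 characterizes the polynomial rates slower than $1/m$.

**Corollary 1 (Polynomial rates).** Let $\alpha$ be log-concave, $\beta$ arbitrary and $0<\eta<1$. Then $b_m=O(m^{-\eta})$ if and only if $\Gamma(k)=O(k^{-\eta})$. If $\Gamma(k)\le Ak^{-\eta}$ for all $k\ge1$, then $b_m\le\frac{12^\eta}{1-\eta}Am^{-\eta}$ for all $m$.

### 4.2 Exact order

**Theorem 2 (Nearest-neighbour formula).** The following hold for all $d$ and $m$.

1. For every measure $\mu$, we have $U_m(\mu,\mu)\ge2^{-32}N_m(\mu)$.
2. Let $\alpha$ be log-concave, $\beta$ arbitrary, $(X,Y)$ an optimal coupling and $\gamma>0$. If $\mu$ is the law of $(\gamma X+Y/\gamma)/2$, then $b_m(\alpha,\beta)\le864\,N_m(\mu)$.

In particular, every log-concave $\alpha$ satisfies

$$
2^{-32}N_m(\alpha)\ \le\ U_m(\alpha,\alpha)\ \le\ 864\,N_m(\alpha). \tag{3}
$$

The two parts are proved in Appendices D and C respectively. Convexity and the triangle inequality give $\frac14U_m(\alpha,\alpha)\le\mathbb EW_2^2(\alpha_m,\alpha)\le U_m(\alpha,\alpha)$. So (3) also gives the order of convergence of the empirical measure of every log-concave law, including all effects of tails and anisotropy.

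### 4.3 Consequences

**Corollary 2 (Matching rates without regularity).** Let $\alpha$ be log-concave.

(a) If $\alpha$ and $\beta$ are supported in balls of radii $R$ and $R'$, then, with a universal constant $C$,

$$
b_m(\alpha,\beta)\le CRR'\times\begin{cases}1/m,&d=1,\\ \log(2m)/m,&d=2,\\ m^{-2/d},&d\ge3.\end{cases}
$$

(b) If $d\ge3$ and $\beta$ has a finite moment of some order $p>2d/(d-2)$, then $b_m=O(m^{-2/d})$.

(c) For compactly supported $\alpha,\beta$, the rates in (a) hold for the bias of every continuous cost $c$ such that $\nabla_xc$ is bounded and uniformly Lipschitz in $x$.

The cube shows that these rates are optimal. The target may be singular or disconnected, and the optimal map may be discontinuous. For $d\le4$, the rates improve the general bounds recalled in Section 2.

**Corollary 3 (Blur and shrinkage).** Let $\alpha$ be log-concave. The constants $c,C>0$ below are universal.

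(a) Let $T=\nabla\psi$ with $\lambda I\preceq\nabla^2\psi\preceq\Lambda I$ on $\mathbb R^d$, $\lambda>0$, and let $\beta=T_\#\alpha$. Then

$$
c\lambda N_m(\alpha)\le b_m(\alpha,\beta)\le C\Lambda N_m(\alpha),
\qquad
\lambda b_m\le\int|y-T(x)|^2d\overline\Pi_m\le\Lambda b_m .
$$

(b) Let $\beta^\star$ minimize $U_m(\alpha,\cdot)$ over a family that contains $\alpha$ and is closed under translations and positive dilations. Writing $\operatorname{Var}$ for the trace of the covariance,

$$
cN_m(\alpha)\le\operatorname{Var}(\alpha)-\operatorname{Var}(\beta^\star)\le CN_m(\alpha).
$$

**Remark.** For irregular targets, the upper bound of Theorem 1 can lose a logarithm. Let $\alpha$ be uniform on $[0,1]$ and $\beta=(1-\varepsilon)\delta_0+\varepsilon\delta_1$. Proposition 2 gives $b_m=2\varepsilon(1-\varepsilon)/(m+1)$, whereas $\Gamma(k)\ge\varepsilon(1/k-\varepsilon)$ for $k\ge1$. For $\varepsilon=1/m$, the upper bound exceeds $b_m$ by a factor of order at least $\log m$.

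## 5 Conclusion

For a log-concave source, minibatching acts as a constraint on the density of the plan, with capacity proportional to the batch size. This comparison gives optimal worst-case rates for arbitrary targets. Together with a lower bound valid for all measures, it gives the exact order of the bias for bi-Lipschitz optimal maps, uniformly in the dimension. We have not determined the exact order for each irregular target when $\Gamma(k)$ decays like $1/k$ or faster. The constants are not optimized.

## Appendix

**Outline.** Appendix A proves Proposition 2, and Appendix B proves Theorem 1. Appendices C and D prove the upper and lower bounds of Theorem 2. Appendix E proves the corollaries.

### A Reduction to a semidiscrete problem

The case $m=1$ is trivial. By continuity, we may assume that the $y_j$ are distinct.

Let $X_1,\dots,X_n$ be i.i.d. with law $\alpha$, with $n\ge m$. For $I\subset[n]$ of size $m-1$, let $M_I(j)$ be the maximum of $\sum_{i\in I}\langle X_i,y_{\sigma(i)}\rangle$ over bijections $\sigma:I\to[m]\setminus\{j\}$, and let $\sigma_j$ attain it. Define the cell

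$$
L_I(j)=\{x:\ j\text{ maximizes }l\mapsto\langle x,y_l\rangle+M_I(l)\}.
$$

Almost surely, each $X_i$ with $i\notin I$ lies in exactly one cell.

We claim that $X_i\in L_I(l)$ whenever $i\in I$ and $l=\sigma_j(i)$. Fix $l'$. In the multigraph $\sigma_j\cup\sigma_{l'}$, replace the edge $(i,l)$ of $\sigma_j$ by $(i,l')$. All degrees now equal two, except at the targets $j$ and $l$, where they equal one. This bipartite multigraph splits into two matchings, one missing $j$ and the other missing $l$. Hence

$$
M_I(j)+M_I(l')-\langle X_i,y_l\rangle+\langle X_i,y_{l'}\rangle\le M_I(j)+M_I(l),
$$

which proves the claim.

Let $n_I(j)$ count the indices $i\notin I$ with $X_i\in L_I(j)$. Define a plan $P_I$ that sends each $i\notin I$ to its cell and uses the average of $\sigma_1,\dots,\sigma_m$ on $I$. Its target masses are $n_I(j)+(m-1)/m$. By the claim it is optimal, with dual vector $-M_I$. It splits every $i\in I$, because $\sigma_j(i)\ne j$ for all $j$.

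If $n_I=n_{I'}$, then $P_{I'}$ is optimal for the same marginals. By complementary slackness with $-M_I$, it splits no index outside $I$, so $I'=I$. There are $\binom n{m-1}$ sets $I$, and equally many vectors of $m$ nonnegative integers with sum $n-m+1$. Thus $I\mapsto n_I$ is a bijection.

By exchangeability, $n_{[m-1]}$ is uniform on these vectors. Letting $n\to\infty$ shows that $w=(\alpha(L_{[m-1]}(j)))_j$ is uniform on the simplex.

The optimal matching of $X_1,\dots,X_m$ sends $X_m$ to the target of its cell $L_{[m-1]}(j)$. Given $X_1,\dots,X_{m-1}$, the expected inner product of this pair is $\mathcal T(\alpha,\sum_jw_j\delta_{y_j})$. Symmetry among the $X_i$ concludes the proof. ∎

### B Comparison with constrained transport

For $\psi\in L^1(\alpha)$ and $k>0$, define

$$
\psi^{[k]}(y)=\sup\Big\{\int\big(\langle x,y\rangle-\psi(x)\big)f(x)\,d\alpha(x):\ 0\le f\le\max(1,k),\ \int f\,d\alpha=1\Big\}.
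$$

Take for $f$ the conditional density given $y$ of an admissible plan, and integrate in $y$. The terms containing $\psi$ cancel, so every $\psi$ satisfies

$$
\int\psi\,d\alpha+\int\psi^{[k]}d\beta\ \ge\ \mathcal T(\alpha,\beta)-\tfrac12\Gamma(k). \tag{4}
$$

**Lemma 1 (Adding one atom).** Let $\alpha$ be log-concave, $\nu=\sum_{j=1}^na_j\delta_{y_j}$ and $q\in(0,1)$. Let $u$ minimize (1) for $\nu$, with potential $\psi_0$. Let $(v_0,v_1,\dots,v_n)$ minimize (1) for $q\delta_y+(1-q)\nu$, with potential $\psi_1$. Then

$$
\int\psi_1d\alpha+v_0\ \ge\ \int\psi_0\,d\alpha+6q\int_0^{1/(6q)}\psi_0^{[k]}(y)\,dk. \tag{5}
$$

*Proof.* **Step 1: normalization.** Translating all targets by $-y$ preserves the minimizers and changes both sides of (5) by the same amount. So we take $y=0$.

Let $H$ and $G$ be the quantile functions of $\psi_0$ and $\psi_1$ under $\alpha$. Both belong to $L^2(0,1)$. Adding a constant to $u$ or to $v$ does not affect (5), so we assume $H(q)=0$ and $v_0=0$. Then $G\ge0$. Put $I=\int_0^1G$.

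Let $K=\max(1,\xi)$, with $\xi$ uniform on $[0,1/(6q)]$. For $k\ge1$ we have $\psi_0^{[k]}(0)=-k\int_0^{1/k}H$. After integration by parts, (5) becomes

$$
I\ge\int_0^1F\,dH,\qquad F(s)=\mathbb E\min(1,Ks)-s. \tag{6}
$$

If $q\ge1/6$, then $F=0$ and (6) holds. Assume $q<1/6$.

**Step 2: optimality.** Put $\Delta=\sum_{j\ge1}a_j(u_j-v_j)$. Comparing $v$ with the competitor $(0,u)$ gives

$$
I-\int_0^1H_+\le(1-q)\Delta. \tag{7}
$$

For $0<t<1$, let $\psi_t(x)=\max_{j\ge1}\big(\langle x,y_j\rangle-(1-t)u_j-tv_j\big)$, with quantile function $H_t$. Optimality of $u$ gives

$$
\int_0^1H_t\ge\int_0^1H+t\Delta. \tag{8}
$$

**Step 3: log-concavity.** We have $\psi_t((1-t)x+tx')\le(1-t)\psi_0(x)+t\psi_1(x')$. Applying (2) to sublevel sets yields

$$
H_t(s^{1-t}\tau^t)\le(1-t)H(s)+tG(\tau),\qquad s,\tau\in(0,1).
$$

Choose $\tau(s)=s+4q(1-s)$. The map $\varphi_t(s)=s^{1-t}\tau(s)^t$ is an increasing bijection of $(0,1)$. Therefore

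$$
\int_0^1H_t\le\int_0^1\big[(1-t)H+t\,G\circ\tau\big]\varphi_t'\,ds .
$$

For $t\le1/4$, both $\varphi_t'$ and $\partial_t\varphi_t'$ are bounded in absolute value by $Cs^{-1/4}(1+|\log s|)$, which is in $L^2$. We may thus differentiate the right side at $t=0$.

Let $\theta(s)=s\log(\tau(s)/s)$, which vanishes at $0$ and $1$. Together with (8) and $G\ge0$, we obtain

$$
\Delta\le\int G\circ\tau-\int H+\int H\theta'\ \le\ \frac I{1-4q}-\int H-\int\theta\,dH .
$$

Insert this in (7). Since $\int H_+=\int_q^1(1-s)\,dH$ and $\int H_-=\int_0^qs\,dH$, the result is

$$
\frac{3q}{1-4q}\,I\ \ge\ \int_0^1\Big[(1-q)\theta(s)-\min\{q(1-s),(1-q)s\}\Big]dH(s). \tag{9}
$$

**Step 4: comparison with $F$.** Write $z=q(1-s)/s$, so that $\theta(s)=s\log(1+4z)$. Using $\log(1+4z)\ge4z/(1+2z)$ and $dH\ge0$, inequality (9) gives

$$
I\ge\int_0^1(1-s)\,\frac{1-4q}{3z}\,J(z)\,dH(s),\qquad J(z)=\frac{4(1-q)z}{1+2z}-\min(z,1-q).
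$$

Let $z_0=(1-6q)/6$, which corresponds to $s=6q$. Direct integration gives

$$
\frac{F(s)}{1-s}=\begin{cases}1-6q-3z,&z\le z_0,\\[2pt] (1-6q)^2/(12z),&z\ge z_0.\end{cases}
$$

For $z\le z_0$, the bound $1/(1+2z)\ge1-2z$ yields

$$
\frac{1-4q}{3z}J(z)\ge(1-4q)\Big(1-\frac43q-\frac83z\Big)\ge1-6q-3z .
$$

For $z\ge z_0$, note that $J$ is concave on $[z_0,1-q]$ and increasing afterwards. Moreover,

$$
J(z_0)\ge2z_0=\frac{1-6q}3,\qquad J(1-q)=\frac{(1-q)(1-2q)}{3-2q}\ge\frac{1-6q}3 .
$$

Hence $\frac{1-4q}{3z}J(z)\ge(1-6q)^2/(9z)$. Both cases together prove (6). ∎

**Proof of Theorem 1.** The lower bound is Proposition 1. Also $b_1=\Gamma(1)$, so let $m\ge2$.

Fix positive weights $w_1,\dots,w_m$ with sum one. Let $\nu_w=\sum_jw_j\delta_{Y_j}$, where the $Y_j$ are i.i.d. with law $\beta$. If $v$ minimizes (1) for $\nu_w$, then

$$
\mathcal T(\alpha,\nu_w)=\sum_jw_j\Big(\int\psi_v\,d\alpha+v_j\Big).
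$$

Apply Lemma 1 to the $j$-th term, with $q=w_j$ and $y=Y_j$. Choose $\psi_0$ as a Borel function of the other points, so that it is independent of $Y_j$. The right side of (5) is at least $\int\langle x,Y_j\rangle\,d\alpha$, which is integrable. We can therefore integrate first in $Y_j$ and use (4). This gives

$$
2\big(\mathcal T(\alpha,\beta)-\mathbb E\,\mathcal T(\alpha,\nu_w)\big)\le\sum_jw_j\,\overline\Gamma\Big(\frac1{6w_j}\Big).
$$

Now take $w$ uniform on the simplex. By Proposition 2, the left side has mean $b_m$.

The function $L\mapsto\int_0^L\Gamma$ is concave, hence so is $x\mapsto x\int_0^{1/x}\Gamma=\overline\Gamma(1/x)$. Since $\mathbb E\sum_jw_j^2=2/(m+1)$, Jensen's inequality bounds the mean of the right side by $\overline\Gamma((m+1)/12)$. ∎

### C Nearest-neighbour upper bound

For a measure $\mu$ and real $k\ge2$, define

$$
r_k(z)=\min\{r\ge0:\ \mu(\overline B(z,r))\ge1/k\}.
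$$

This function is $1$-Lipschitz and tends to infinity with $|z|$. The open ball $B(z,r_k(z))$ has mass at most $1/k$. For integer $k\ge2$, it is missed by $k$ independent samples with probability at least $(1-1/k)^k\ge1/4$. Hence

$$
\int r_k^2\,d\mu\le4D_k(\mu). \tag{10}
$$

Let $Z=(\gamma X+Y/\gamma)/2$ have law $\mu$, as in Theorem 2. This is the parametrization of Minty (1962). The support of the optimal coupling is monotone, so $Z$ determines $X$. Thus $\mu$ has no atoms and $r_k>0$.

Fix an integer $k\ge2$. We select centres greedily, as Mettu and Plaxton (2003) do. Let $c_1$ minimize $r_k$. Then let $c_{i+1}$ minimize $r_k$ on the closed set

$$
\{z:\ |z-c_l|\ge3r_k(z)\text{ for all }l\le i\},
$$

for as long as this set is nonempty.

Distinct centres satisfy $|c_i-c_l|\ge3\max(r_k(c_i),r_k(c_l))$. So each ball $\overline B(c_i,r_k(c_i))$ lies in the Voronoi cell of its centre. The procedure therefore stops after at most $k$ steps, and every cell has mass at least $1/k$. Each $z$ is within $3r_k(z)$ of its nearest centre $c(z)$.

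Given the cell containing $Z$, let $(X',Y',Z')$ be a conditionally independent copy of $(X,Y,Z)$. The law of $(X,Y')$ is a coupling bounded by $k\,\alpha\otimes\beta$. Using $\langle a,b\rangle\le|a+b|^2/4$ and (10), we get

$$
\Gamma(k)\le\mathbb E\langle X-X',Y-Y'\rangle\le\mathbb E|Z-Z'|^2\le2\,\mathbb E|Z-c(Z)|^2\le72D_k(\mu).
$$

An independent copy gives $\Gamma(1)\le D_1(\mu)$ in the same way. Therefore $\int_0^m\Gamma\le72\,mN_m(\mu)$, and Theorem 1 yields $b_m\le864N_m(\mu)$. ∎

### D Nearest-neighbour lower bound

We build a multiscale test function, following the idea of Ajtai, Komlós and Tusnády (1984). To avoid any dependence on the dimension, we index scales by mass and use only balls on which $\mu$ is doubling.

Let $\mu$ be arbitrary and $U=U_m(\mu,\mu)$. If $m=1$, then $U=D_1$. Let $m\ge2$. We have

$$
mU\ge D_1,\qquad U\ge D_m,\qquad U\ge\mathbb EW_2^2(\mu_m,\mu). \tag{11}
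$$

The first inequality compares the barycentres of the two batches. The second holds because each point is matched to some point of the other batch. The third follows from convexity.

**Step 1: reduction to doubling scales.** Let $\mathcal K$ be the set of numbers $m32^{-i}$, $i\ge0$, that are at least $2$. Put $A_k=k\int r_k^2d\mu$ and $V=\mu(\overline B(z,r))$. Then

$$
\sum_{k=1}^mD_k\le\iint_0^\infty2r\min\Big(m,\frac{1-V}V\Big)dr\,d\mu(z).
$$

If $V\ge1/\min\mathcal K$, the minimum is at most $64(1-V)$. Otherwise, let $k\in\mathcal K$ be largest with $V<1/k$. Then $r<r_k(z)$ and the minimum is at most $32k$. Hence

$$
mN_m(\mu)\le64D_1+32\sum_{k\in\mathcal K}A_k. \tag{12}
$$

For $k\in\mathcal K'=\mathcal K\setminus\{m\}$, let $E_k=\{r_{32k}\le r_k/4\}$. Outside $E_k$ we have $kr_k^2\le\frac12(32k)r_{32k}^2$. Summing over $k$ gives

$$
\sum_{k\in\mathcal K}A_k\le2A_m+2\sum_{k\in\mathcal K'}k\int_{E_k}r_k^2\,d\mu. \tag{13}
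$$

**Step 2: disjoint balls.** Fix $k\in\mathcal K'$. Choose a compact subset of $E_k\cap\{r_k>0\}$ that carries at least half of $\int_{E_k}r_k^2\,d\mu$. Pick a point $c$ maximizing $r_k$ on it, remove the open ball $B(c,r_k(c))$, and repeat.

The open balls $B=B(c,\rho_B)$ with $\rho_B=r_k(c)/2$ are disjoint. They satisfy

$$
\mu(B)\le\frac1k,\qquad\mu\big(\overline B(c,\rho_B/2)\big)\ge\frac1{32k}.
$$

So they form a finite family $\mathcal B_k$. Each removed piece contributes at most $4\rho_B^2$ to $k\int r_k^2d\mu$.

Put $S=\sum_{k\in\mathcal K'}\sum_{B\in\mathcal B_k}\rho_B^2$. Combining (10) to (13) gives

$$
mN_m(\mu)\le320\,mU+512\,S. \tag{14}
$$

**Step 3: the test function.** For $B\in\mathcal B_k$, set

$$
h_B(z)=\big(1-|z-c|^2/\rho_B^2\big)_+^2,\qquad\zeta_B=\int h_B\,d(\mu_m-\mu).
$$

Then $|\nabla h_B|\le2/\rho_B$, and $\nabla h_B$ is $8/\rho_B^2$-Lipschitz. Also $0\le h_B\le\mathbf 1_B$, and $h_B\ge9/16$ on the ball of half the radius. Since $\mu(B)\le1/2$, we have $\operatorname{Var}_\mu(h_B)\ge\frac12\int h_B^2\,d\mu$. Using $k\le m$, we obtain for $B'\in\mathcal B_{k'}$

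$$
\mathbb E\zeta_B^2\ge\frac1{256\,km},\qquad
\mathbb E\zeta_B^4\le\frac4{(km)^2},\qquad
|\mathbb E\zeta_B\zeta_{B'}|\le\frac1{m\max(k,k')}. \tag{15}
$$

Let $\varepsilon_k=(k/m)^{1/4}$, so that $\sum_{k\in\mathcal K'}\varepsilon_k\le1$. Truncate by setting $\tilde\zeta_B=\zeta_B\mathbf 1\{|\zeta_B|\le64\varepsilon_k/k\}$. The first two bounds in (15) give

$$
\mathbb E(\zeta_B-\tilde\zeta_B)^2\le\frac{\varepsilon_k^2}{1024\,km},\qquad
\mathbb E\zeta_B\tilde\zeta_B\ge\frac1{512\,km}. \tag{16}
$$

Define

$$
f=\sum_{k\in\mathcal K'}\sum_{B\in\mathcal B_k}k\rho_B^2\,\tilde\zeta_B\,h_B .
$$

The balls of each level are disjoint, so $\nabla f$ is Lipschitz with constant at most $512\sum_k\varepsilon_k\le512$. By (16),

$$
\mathbb E\int f\,d(\mu_m-\mu)\ge\frac S{512\,m}. \tag{17}
$$

**Step 4: its energy.** Let $f_0$ be the same sum without truncation, and let $\rho_k(z)=\sum_{B\in\mathcal B_k}\rho_B\mathbf 1_B(z)$. By (15), at each point $z$,

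$$
\mathbb E|\nabla f_0|^2\le\frac4m\sum_{k,k'}\min(k,k')\rho_k\rho_{k'}\le\frac6m\sum_kk\rho_k^2 .
$$

The last step uses $\min(k,k')/\sqrt{kk'}=32^{-|i-i'|/2}$ and $\sum_{i\in\mathbb Z}32^{-|i|/2}<3/2$.

By (16) and the triangle and Cauchy–Schwarz inequalities,

$$
\big(\mathbb E|\nabla(f-f_0)|^2\big)^{1/2}\le\frac1{16\sqrt m}\sum_k\varepsilon_k\sqrt k\,\rho_k\le\frac1{16\sqrt m}\Big(\sum_kk\rho_k^2\Big)^{1/2}.
$$

Since $\sum_kk\int\rho_k^2\,d\mu\le S$, it follows that

$$
\mathbb E\int|\nabla f|^2d\mu\le\frac{7S}m. \tag{18}
$$

**Step 5: duality.** If $\nabla g$ is $1$-Lipschitz, then $g(y)-g(x)\le\frac12|\nabla g(x)|^2+|x-y|^2$. Therefore

$$
W_2^2(\mu_m,\mu)\ge\int g\,d(\mu_m-\mu)-\frac12\int|\nabla g|^2d\mu .
$$

Take $g=2^{-12}f$. Then (11), (17) and (18) give $mU\ge2^{-22}S$. By (14), $N_m(\mu)\le2^{32}U$. ∎

### E Proofs of the corollaries

**Corollary 1.** Integrate $\Gamma(k)\le Ak^{-\eta}$, which also holds for $k<1$, in Theorem 1. The converse follows from $\Gamma(k)\le b_{\lfloor k\rfloor}$. ∎

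**Corollary 2.** We use a classical packing argument (Kulkarni and Posner, 1995). Let $Z_0,\dots,Z_m$ be i.i.d. with the law $\mu$ of Theorem 2. Put $e_k=\min_{i<k}|Z_k-Z_i|$, so that $\mathbb Ee_k^2=D_k(\mu)$.

Consider $n$ indices whose points lie in a ball of radius $R_0$. All but the first have $e_k\le2R_0$. Among these, the points with $e_k\ge r$ are $r$-separated, so there are at most $(4R_0/r)^d$ of them. Apart from the first index, the sum of the $e_k^2$ is therefore at most

$$
16R_0^2\sum_{j<n}j^{-2/d}. \tag{19}
$$

For (a), take $\gamma=\sqrt{R'/R}$. Then $\mu$ is supported in a ball of radius $\sqrt{RR'}$. Apply (19) and Theorem 2.

For (b), recall that $\alpha$ has moments of all orders, and rescale so that $\mathbb E|Z_0|^p\le1$. Partition the space into the unit ball ($l=0$) and the shells $2^{l-1}<|z|\le2^l$. Let $n_l$ count the points $Z_1,\dots,Z_m$ in piece $l$.

The first point of a piece contributes at most $2\cdot4^l+2|Z_0|^2$. By (19) and Jensen's inequality, the whole piece contributes at most $C4^l(\mathbb En_l)^{1-2/d}$ in expectation. Since $\mathbb En_l\le m2^{-p(l-1)}$ and $p(1-2/d)>2$, the total is $O(m^{1-2/d})$.

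For (c), let $\nabla_xc$ be $2\Lambda$-Lipschitz in $x$, and let $(X,Y)$ be optimal for $c$. Put $P=X-\nabla_xc(X,Y)/(2\Lambda)$, which is bounded. On the convex support of $\alpha$,

$$
c(x,Y)-c(X,Y)\le\Lambda|x-P|^2-\Lambda|X-P|^2 .
$$

Match a fresh batch from $\alpha$ to independent copies of $(X,Y,P)$, using the permutation that is optimal for $|x-P|^2$. Since $\mathbb E|X-P|^2\ge W_2^2(\alpha,\operatorname{law}P)$, the bias for $c$ is at most $\Lambda\,b_m(\alpha,\operatorname{law}P)$. Apply (a). ∎

**Corollary 3.** Part (a) uses the standard stability argument, as in Manole et al. (2024). Let

$$
\mathcal D(x,x')=2\big(\psi(x)-\psi(x')-\langle T(x'),x-x'\rangle\big).
$$

The difference $|x-T(x')|^2-\mathcal D(x,x')$ is a function of $x$ plus a function of $x'$, and $\mathcal D$ vanishes on the diagonal. Hence

$$
b_m=\mathbb E\min_\sigma\frac1m\sum_i\mathcal D(X_i,X'_{\sigma(i)}),
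$$

where the two samples are independent with law $\alpha$. Both claims now follow from (3) and the inequalities

$$
\lambda|x-x'|^2\le\mathcal D\le\Lambda|x-x'|^2,\qquad\lambda\mathcal D\le|T(x)-T(x')|^2\le\Lambda\mathcal D .
$$

For (b), optimality under translations forces $\alpha$ and $\beta^\star$ to have the same mean, which we take to be zero. Dilating $\beta^\star$ by $t>0$ gives the loss

$$
\operatorname{Var}(\alpha)+t^2\operatorname{Var}(\beta^\star)-2t\,\mathbb E\mathcal T(\alpha_m,\beta^\star_m).
$$

Its derivative vanishes at $t=1$. Hence $U_m(\alpha,\beta^\star)=\operatorname{Var}(\alpha)-\operatorname{Var}(\beta^\star)$.

The triangle inequality and minimality give $\frac14U_m(\alpha,\alpha)\le U_m(\alpha,\beta^\star)\le U_m(\alpha,\alpha)$. Apply (3). ∎
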